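# Learning Linear Extensive-Form Games against Previewed Opponents at the Rate of a Single Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imperfect-information extensive-form games with linear rewards and unknown transitions, where the learner previews the composite features induced by the opponent before each episode. Against a fixed opponent, such a game is a linear bandit. We call the largest dimension of this bandit, over all mixed opponents, the *composite rank* $k$. Given $k$, we obtain high-probability regret $\widetilde{\mathcal O}(Hk\sqrt T)$ against an adaptive opponent over $T$ episodes of length $H$. The bound does not depend, even logarithmically, on the number of information sets, the number of actions or the feature dimension. It is optimal in $k$ and $T$ up to logarithms. The algorithm takes time exponential in $k$, and an efficient variant attains $\widetilde{\mathcal O}(Hk^6\sqrt T)$ against oblivious opponents.

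For any known family of multi-player general-sum games with payoffs in $[-1,1]$ and composite rank $k$ against correlated opponents, coordinated self-play finds an $\varepsilon$-coarse correlated equilibrium in $\widetilde{\mathcal O}(k^2/\varepsilon^2)$ episodes. We also prove an equivalence with no rank assumption, for every known convex and symmetric family. If $T$ win/loss outcomes suffice to find a $\kappa/\sqrt T$-best response to each fixed mixed opponent, then regret $\widetilde{\mathcal O}((1+\kappa)^9\sqrt T)$ is attainable against adaptive previewed opponents. These last two results are statistical. The proofs rest on an online version and a robust version of Flanders' theorem on matrix spaces of bounded rank.

## 1 Introduction

Imperfect-information extensive-form games (IIEFGs) model sequential play with private information. The tabular learning problem is well understood. With $X$ information sets and $A$ actions, regret $\widetilde{\mathcal O}(\sqrt{XAT})$ is attainable and optimal (Kozuno et al., 2021; Bai et al., 2022; Fiegel et al., 2023). In large games this guarantee says little, so one turns to function approximation.

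The paper *Towards Provably Efficient Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation*, cited below as [LIN], began the theory of linear rewards in IIEFGs. Its central objects are the *composite features*: features of hidden states, weighted by the transitions and by the opponent's policy. In its offline setting, the learner sees them before each episode. Its bounds depend on the feature dimension $d$, and on either $X$ or a balance coefficient $\lambda$. It leaves high-probability guarantees and multi-player general-sum games open.

Composite features turn the problem of responding to one opponent into a linear bandit, whose dimension can be far below both $X$ and $d$. When the opponent changes, the features change too, and standard methods pay for this in one of two ways. They either learn the whole parameter and pay for $d$, or compete with all policies and pay for the size of the policy space. This raises the following question.

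*If the best response to each fixed opponent is easy to learn with linear function approximation, is the game easy to learn, however many policies and parameters it has?*

We answer it positively for previewed opponents and for coordinated self-play. Because the opponent can randomize, the composite feature matrices form a convex set, and a convex set of low-rank matrices is very rigid. Our contributions are as follows.

- **Regret at the single-agent rate.** In the offline setting of [LIN], given a bound $k$ on the composite rank, we obtain regret $\widetilde{\mathcal O}(Hk\sqrt T)$ with high probability. No exploration or balance assumption is needed. An efficient variant has regret $\widetilde{\mathcal O}(Hk^6\sqrt T)$ against oblivious opponents (Section 3).
- **A structure theorem.** Every family of games of composite rank $k$ is the sum of a model with $k$ unknown parameters and a term that depends on only $k$ statistics of the learner's policy. An approximation error $\zeta$ in the hypothesis becomes $\mathcal O(k^4\zeta)$ in the conclusion (Section 4.1).
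- **Equilibria with any number of players.** For a known family of composite rank $k$, coordinated self-play learns an $\varepsilon$-coarse correlated equilibrium (CCE) in $\widetilde{\mathcal O}(k^2/\varepsilon^2)$ episodes. Up to logarithms, this is the worst-case cost of one $k$-dimensional linear bandit (Section 4.2).
- **An equivalence.** For every known convex and symmetric family, learning against adaptive previewed opponents is polynomially equivalent to learning best responses, when both use win/loss feedback. We show that this restriction on the feedback is necessary (Section 4.3).

**Table 1: Regret bounds.** Here $d'$ is the dimension of any policy features that work for all opponents simultaneously, and $\rho,\lambda$ are the coefficients of [LIN]. One always has $k\le\min\{XA,dH,d'\}$.

| Algorithm | Setting | Regret |
|---|---|---|
| Balanced FTRL (Fiegel et al., 2023) | Online | $\widetilde{\mathcal O}(\sqrt{XAT})$ |
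| Adversarial linear bandit (Zimmert & Lattimore, 2022) | Online, given the features | $\widetilde{\mathcal O}(Hd'\sqrt T)$ |
| LSOMD [LIN] | Offline | $\widetilde{\mathcal O}(\sqrt{(d+1/\rho)HX^2T})$ |
| LSFTRL [LIN] | Offline | $\widetilde{\mathcal O}(\sqrt{H^2d\lambda T})$ or $\widetilde{\mathcal O}(\sqrt{HXdT})$ |
| OFUL on total rewards (Abbasi-Yadkori et al., 2011) | Offline | $\widetilde{\mathcal O}(dH^2\sqrt T)$ |
| **Theorem 3.2** | Offline | $\widetilde{\mathcal O}(Hk\sqrt T)$ |
| **Theorem 3.4** (efficient) | Offline, oblivious opponent | $\widetilde{\mathcal O}(Hk^6\sqrt T)$ |
| Lower bound (Dani et al., 2008) | Fixed opponent | $\Omega(k\sqrt T)$ |

### 1.1 Related Work

**Games with function approximation.** Two linear models dominate the literature. *Global* models have few unknown parameters (Xie et al., 2020; [LIN]). *Independent* models give each player a few features that do not depend on the opponents (Cui et al., 2023; Wang et al., 2023). Our structure theorem says that, for payoffs viewed as functions of policies, sums of these two types exhaust the families with low-dimensional best-response problems.

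The closest general result we know is by Foster et al. (2023), who bound multi-agent decision-estimation coefficients by single-agent ones. Their sample complexities also contain the log-size of the model class or of the deviation class. We remove both for the families studied here.

**Bandits and comparative learning.** Sharp bounds for linear bandits with adaptive features depend on the ambient dimension (Jin, 2026). Semiparametric bandits (Krishnamurthy et al., 2018) are the case of our decomposition in which the second term does not depend on the action. That paper also observes that a linear estimator can be combined with expert advice. Our weighting scheme follows Bartlett et al. (2008), Bubeck et al. (2012) and Zimmert & Lattimore (2022). Hu & Peale (2023) show that competing with a large benchmark class can be easy even when the data come from another large class. The composite rank plays a role like that of their mutual dimensions.

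**Matrix spaces.** Flanders (1962) showed that the matrices in a linear space of rank at most $k$ share a large zero block; see also Fortin & Reutenauer (2004). The exact case of our structure theorem is this fact. Our robust version combines the maximal-volume method (Goreinov & Tyrtyshnikov, 2001) with Markov's inequality for polynomials.

## 2 Preliminaries

**Partially Observable Markov Games.** We use the model of [LIN]. The game is finite, has horizon $H$, has tree-structured states and satisfies perfect recall. At step $h$, the max-player sees the information set $x_h$ containing the hidden state $s_h$, and the min-player sees $y(s_h)$. They play $a_h$ and $b_h$, and the max-player receives a reward in $[-1,1]$.

We identify policies with realization plans. These form polytopes $\Pi\subset\mathbb R^{XA}$ for the max-player and $\Pi'$ for the min-player. The probability of reaching $(s_h,a_h,b_h)$ is $p_{1:h}(s_h)\,\mu_{1:h}(x_h,a_h)\,\nu_{1:h}(y(s_h),b_h)$, where $p_{1:h}$ is the product of the unknown transition probabilities.

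**Assumption 2.1** (Linear rewards). *The mean reward at step $h$ is $\langle\phi(s_h,a_h,b_h),\theta_h\rangle$. The map $\phi$ is known and $\|\phi\|_2\le1$. The vector $\theta_h\in\mathbb R^d$ is unknown and $\|\theta_h\|_2\le\sqrt d$.*

**Composite Features.** Up to sign, the composite features of [LIN] are
$$\phi^\nu(x_h,a_h)=\sum_{s_h\in x_h,\;b_h}p_{1:h}(s_h)\,\nu_{1:h}(y(s_h),b_h)\,\phi(s_h,a_h,b_h).$$
Let $\Phi^\nu\in\mathbb R^{XA\times dH}$ be the matrix whose row $(x_h,a_h)$ has this vector in block $h$ and zeros elsewhere. With $\theta=(\theta_1,\dots,\theta_H)$, the value of a policy pair is $V^{\mu,\nu}=\mu^\top\Phi^\nu\theta$. The matrix $\Phi^\nu$ is linear in $\nu$.

**Definition 2.2.** *The composite rank of the game is $\max_{\nu\in\Pi'}\dim\operatorname{span}\{(\Phi^\nu)^\top\mu:\mu\in\Pi\}$.*

**Learning Protocol.** In episode $t$, the opponent chooses $\nu^t$, possibly using the whole past and the true game. The learner previews $\Phi_t:=\Phi^{\nu^t}$, plays $\mu^t$, and observes her total reward. The opponent is *oblivious* if the sequence $(\nu^t)$ is fixed in advance. The regret is
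$$\mathfrak R^T=\max_{\mu^\dagger\in\Pi}\sum_{t=1}^T\big(V^{\mu^\dagger,\nu^t}-V^{\mu^t,\nu^t}\big).$$

**General Families of Games.** A *family* is a known compact set $\mathcal M$ of bilinear payoff functions $M:\Pi\times\Pi'\to[-1,1]$ that contains the true one. Its members may differ in both rewards and transitions. Here the learner previews $\nu^t$ and observes a payoff in $[-1,1]$ with mean $M(\mu^t,\nu^t)$. Regret is defined with $M$ in place of $V$.

**Definition 2.3.** *A family has composite rank $k$ with error $\zeta$ if for every $\nu\in\Pi'$ there is a linear map $z^\nu:\Pi\to\mathbb R^k$ with the following property. For every $M\in\mathcal M$, some $w\in\mathbb R^k$ satisfies $|M(\mu,\nu)-\langle z^\nu(\mu),w\rangle|\le\zeta$ for all $\mu\in\Pi$.*

The maps $z^\nu$ for different opponents need not be related in any way.

**Additional Notations.** Throughout, $k\ge1$ and $\delta\in(0,1/2]$. The notation $\mathcal O$ hides absolute constants. The notation $\widetilde{\mathcal O}$ also hides logarithms of $k$, $T$, $1/\delta$, $1/\varepsilon$ and the number of players. For Theorem 3.4 only, it hides logarithms of $dH$ as well.

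## 3 Composite-Rank Exponential Weights

### 3.1 Cutting the Policy and Parameter Spaces

The learner maintains two subspaces, starting from $N=\operatorname{span}\Pi$ and $N'=\mathbb R^{dH}$. On receiving $\Phi_t$, she looks for $u\in N$ and $v\in N'$ with $u^\top\Phi_tv\ne0$. If such a pair exists, she makes a *cut*:
$$N\leftarrow N\cap(\Phi_tv)^\perp,\qquad N'\leftarrow N'\cap(\Phi_t^\top u)^\perp .$$
She repeats this until
$$u^\top\Phi_tv=0\qquad\text{for all }u\in N,\ v\in N'. \tag{1}$$

**Lemma 3.1.** *If the composite rank is at most $k$, then at most $k$ cuts are made over all episodes together.*

The proof is in Appendix A.1. Equation (1) says that a policy change in $N$ does not interact with a parameter error in $N'$. To match a comparator $\mu^\dagger$, it is therefore enough to know $\mu^\dagger$ modulo $N$ and $\theta$ modulo $N'$. By Lemma 3.1, this takes at most $2k$ real numbers.

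### 3.2 Algorithm Description

Each expert guesses these numbers. Define the known symmetric convex bodies
$$\mathbb B=\operatorname{conv}(\Pi\cup-\Pi),\qquad \mathbb B'=\{\theta':\ \|\theta'_h\|_2\le\sqrt d,\ |\langle\phi(s_h,a_h,b_h),\theta_h'\rangle|\le1\ \text{for all }h,s_h,a_h,b_h\}.$$
Then $\theta\in\mathbb B'$, and $|u^\top\Phi^\nu v|\le H$ for all $u\in\mathbb B$, $v\in\mathbb B'$ and $\nu\in\Pi'$.

Let $\xi=1/(kT)$ and $\mathcal G=\xi\mathbb Z\cap[-4,4]$. An expert is a string $e=(\alpha_1,\dots,\alpha_k,\alpha'_1,\dots,\alpha'_k)\in\mathcal G^{2k}$. It holds a pair $(\hat\mu_e,\hat\theta_e)$, initially zero.

Suppose that the $j$-th cut replaces $N_{j-1}$ by $N_j=N_{j-1}\cap\ker\ell_j$. Let $w_j$ maximize the linear functional $\ell_j$ over $N_{j-1}\cap\mathbb B$. The expert updates
$$\hat\mu_e\leftarrow\text{a point of }(\hat\mu_e+\alpha_jw_j+N_j)\cap2\mathbb B, \tag{2}$$
and uses $0$ if this set is empty. It updates $\hat\theta_e$ in the same way, with $N'$, $\mathbb B'$ and $\alpha'_j$. Its advice in episode $t$ is
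$$\mu^e_t\in\arg\max\big\{\mu^\top\Phi_t\hat\theta_e:\ \mu\in\Pi\cap(\hat\mu_e+N+T^{-1}\mathbb B)\big\}, \tag{3}$$
or an arbitrary policy if the feasible set is empty.

For exploration, put $z_t(\mu)=\Phi_t^\top\mu/H$. These vectors span at most $k$ dimensions. The theorem of Kiefer & Wolfowitz (1960) therefore gives a finitely supported distribution $\pi_t$ on $\Pi$ with
$$z_t(\mu)z_t(\mu)^\top\preceq k\,\mathbb E_{\pi_t}[z_tz_t^\top]\qquad\text{for all }\mu\in\Pi. \tag{4}$$

**Algorithm 1** `CREW` (the parameters $\eta,\gamma,\beta$ are set in Appendix B)

Let $q_1$ be uniform on the experts. For $t=1,\dots,T$:

1. Receive $\Phi_t$. Cut until (1) holds, applying (2) after each cut.
2. Compute the advice (3) and the design (4).
3. Let $p_t$ be the law of the policy that is drawn from $\pi_t$ with probability $\gamma$, and otherwise equals $\mu_t^e$ with $e\sim q_t$.
4. Play $\mu^t\sim p_t$. Let $R_t$ be the total reward divided by $H$.
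5. With $\Sigma_t=\mathbb E_{p_t}[z_tz_t^\top]$ and its pseudoinverse $\Sigma_t^+$, set
$$\hat g_t(\mu)=z_t(\mu)^\top\Sigma_t^+z_t(\mu^t)R_t,\qquad b_t(\mu)=z_t(\mu)^\top\Sigma_t^+z_t(\mu).$$
6. Update $q_{t+1}(e)\propto q_t(e)\exp\big(\eta\hat g_t(\mu^e_t)+\eta\beta b_t(\mu^e_t)\big)$.

### 3.3 Analysis

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that the composite rank is at most a known number $k$. In the offline setting, against any adaptive opponent, `CREW` satisfies with probability at least $1-\delta$*
$$\mathfrak R^T=\mathcal O\big(Hk\sqrt{T\log(kT/\delta)}\big).$$

The proof is in Appendix D.

**Remark 3.3.** Linear bandits are one-step games without an opponent, so the rate $k\sqrt T$ cannot be improved in general (Dani et al., 2008).

To see the gap with earlier bounds, add two payoff terms. Let the first be a linear model with $d_0$ parameters in total. Let the second be an arbitrary payoff that depends on $\mu$ only through $d_1$ linear statistics. Then $k\le d_0+d_1$, while $X$, $d$ and $d'$ can all be arbitrarily large. In the other direction, a fully tabular game can have $k$ of order $XA$. There the algorithms that use whole trajectories remain better.

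`CREW` keeps $(kT)^{\mathcal O(k)}$ experts. The next result avoids them.

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, there is an algorithm with regret $\widetilde{\mathcal O}(Hk^6\sqrt T)$, with probability at least $1-\delta$, against any oblivious opponent. Each episode requires linear algebra on $\Phi_t$, at most $2k+1$ linear programs over $\Pi$, and one step of the efficient bandit convex optimization algorithm of Fokkema et al. (2024) in dimension at most $k$.*

The proof is in Appendix C.

**Technique Overview.** Each $\Phi_t$ has low rank, but its row and column spaces may be new in every episode. Lemma 3.1 mixes past opponents with widely separated weights, so that every cut contributes one dimension to the rank of a single mixture. The experts then guess the missing coordinates as they appear, in the spirit of Ben-David et al. (2009). Recentering in (2) keeps each guess to $\mathcal O(\log(2kT))$ bits, however ill-conditioned the cuts are.

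For Theorem 3.4, an outer convex bandit chooses a coset of $N$, and an inner learner chooses a policy in it. The inner learner's errors bias the outer feedback. Their squares have a small sum, so added noise hides the bias.

## 4 General Families of Games

### 4.1 Algorithm Description

For a known family, the decomposition can be found in advance, and it survives approximation error.

**Theorem 4.1** (Structure). *Let $\mathcal M$ have composite rank $k$ with error $\zeta$. There are $j\le k$, policies $\mu_1,\dots,\mu_j\in\Pi$, games $M_1,\dots,M_j\in\mathcal M$, and linear maps $f:\Pi\to[-1,1]^j$ and $\vartheta:\mathcal M\to[-1,1]^j$ with the following property. Writing $\tilde M=M-\sum_b\vartheta_b(M)M_b$, we have for all $M\in\mathcal M$, $\mu\in\Pi$ and $\nu\in\Pi'$*
$$\Big|M(\mu,\nu)-\sum_{b}\vartheta_b(M)M_b(\mu,\nu)-\sum_{a}f_a(\mu)\tilde M(\mu_a,\nu)\Big|\le4(k+1)^4\zeta .$$

The proof is in Appendix A.3. The first sum is a global linear model. The second is an independent linear model with features $f$.

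The algorithm for a family has one expert for each pair $(\hat f,\hat\vartheta)$ in a $\xi$-net of $[-1,1]^{2j}$ in the maximum norm, now with $\xi=1/(6k^2T)$. On previewing $\nu$, this expert advises a policy in
$$\arg\max\Big\{\sum_b\hat\vartheta_bM_b(\mu,\nu):\ \mu\in\Pi,\ \|f(\mu)-\hat f\|_\infty\le\xi\Big\}, \tag{5}$$
or an arbitrary policy if the feasible set is empty. The experts are combined by steps 3–6 of Algorithm 1, with the observed payoff as $R_t$ and the features of Lemma A.1(b).

### 4.2 Analysis

**Theorem 4.2.** *Let $\mathcal M$ be a known family of composite rank $k$ with error $\zeta$. Against any adaptive previewed opponent, with probability at least $1-\delta$,*
$$\mathfrak R^T=\mathcal O\big(k\sqrt{T\log(kT/\delta)}+k^4\zeta T\big).$$

Now consider $m$ players with perfect recall and policy polytopes $\Pi_1,\dots,\Pi_m$. The correlated policies of the opponents of player $i$ form the polytope $\Pi_{-i}=\operatorname{conv}\{\bigotimes_{l\ne i}\mu_l:\mu_l\in\Pi_l\}$. Her payoff $M^{(i)}$ is bilinear on $\Pi_i\times\Pi_{-i}$, and we assume that it lies in a known family $\mathcal M^{(i)}$. A distribution over policy profiles is an *$\varepsilon$-CCE* if no player gains more than $\varepsilon$ in expectation by switching to a fixed policy.

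**Theorem 4.3.** *Suppose that every $\mathcal M^{(i)}$ has composite rank $k$ with error $\zeta$. There is a centrally coordinated self-play algorithm that observes only payoffs and, after $T$ episodes, outputs with probability at least $1-\delta$ an $\varepsilon$-CCE with*
$$\varepsilon=\mathcal O\big(k\sqrt{\log(mkT/\delta)/T}+k^4\zeta\big).$$
*In a two-player zero-sum game, its marginals form a $2\varepsilon$-Nash equilibrium.*

Both theorems are proved in Appendix E.

**Remark 4.4.** For $\zeta=0$, this is $\widetilde{\mathcal O}(k^2/\varepsilon^2)$ episodes in total. A single player already needs $\Omega(k^2/\varepsilon^2)$ in the worst case (Wagenmaker et al., 2022). The number of unknown parameters may be exponential in $m$.

**Technique Overview.** In self-play, each player needs a preview of the others, so we compute a fixed point, as in clairvoyant learning (Piliouras et al., 2022). The advice and the designs can be discontinuous in the preview. Rounding the preview at random restores continuity, a device used by Kakade & Foster (2004).

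### 4.3 Lower Bounds and an Equivalence

We now drop the rank assumption. Fix a known opponent $\nu$. A best-response learner adaptively plays $T$ policies against $\nu$, sees outcomes in $\{-1,1\}$ with means $M(\mu^t,\nu)$, and outputs $\hat\mu$. Define
$$\kappa_T(\mathcal M)=\sqrt T\,\sup_{\nu\in\Pi'}\ \inf_{\text{learner}}\ \sup_{M\in\mathcal M}\ \mathbb E\Big[\max_\mu M(\mu,\nu)-M(\hat\mu,\nu)\Big].$$

**Theorem 4.5.** *Let $\mathcal M$ be a known convex family with $\mathcal M=-\mathcal M$. Fix any $T$ and let $\kappa=\kappa_T(\mathcal M)$.*

1. *With win/loss feedback, the minimax expected regret against previewed opponents is at least $\kappa\sqrt T$.*
2. *Some algorithm has regret $\mathcal O\big((1+\kappa)^9\sqrt{T\log(T/\delta)}\big)$, with probability at least $1-\delta$, against every adaptive previewed opponent.*
3. *If each of $m$ players has such a family with $\kappa_T\le\kappa$, then $T$ episodes of coordinated self-play yield an $\mathcal O\big((1+\kappa)^9\sqrt{\log(mT/\delta)/T}\big)$-CCE with probability at least $1-\delta$.*

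The theorem covers linear rewards with known transitions and any norm constraint on $\theta$, in any finite dimension. Its proof, in Appendix F, shows that easy best responses force the composite rank to be approximately small.

The next result, also proved there, shows that two of our hypotheses are needed. The rank must be measured against *mixed* opponents, and $\kappa_T$ must be measured from *payoffs*.

**Proposition 4.6.** *For every $T$, there is a convex symmetric family of two-step games with linear rewards and known transitions such that:*

1. *against each deterministic opponent, the composite features span one dimension;*
2. *a learner who observes her information sets finds, in $T$ episodes, a response to any fixed opponent with expected suboptimality $\mathcal O(1/\sqrt T)$;*
3. *every learner, even with these observations, has expected regret at least $T$ on some game against some previewed opponent.*

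## 5 Conclusion

With previews, the largest dimension of a single best-response problem controls regret in linear IIEFGs. For known families, it also controls the cost of learning a CCE with any number of players. With win/loss feedback and convex symmetric families, learning against adaptive previewed opponents is polynomially equivalent to learning best responses.

We do not know whether the rate $k\sqrt T$ can be reached in polynomial time, and our self-play algorithm is not efficient. The exponents $4$, $6$ and $9$ are unlikely to be tight. The games in Proposition 4.6 are exponentially large, so an equivalence for trajectory feedback with an extra factor $\operatorname{polylog}(XA)$ remains possible.

## References

- [LIN] Anonymous. Towards provably efficient learning of extensive-form games with imperfect information and linear function approximation. Manuscript.
- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
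- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space. COLT, 2023.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
- H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.
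- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- M. Fortin, C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. Sém. Lothar. Combin., 2004.
- D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making. COLT, 2023.
- S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math., 2001.
- L. Hu, C. Peale. Comparative learning: a sample complexity theory for two hypothesis classes. ITCS, 2023.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- S. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
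- T. Kozuno, P. Ménard, R. Munos, M. Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- G. Piliouras, R. Sim, S. Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. NeurIPS, 2022.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.
- Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency. COLT, 2023.
- Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
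- J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

## A Properties of the Composite Rank

### A.1 Proof of Lemma 3.1

Suppose that $n$ cuts are made. Let cut $j$ use the pair $(u_j,v_j)$ and occur in episode $t(j)$. Fix an episode $t$ and two indices $j,l$ with $t(j),t(l)\ge t$.

- If $t(j),t(l)>t$, then $u_j^\top\Phi_tv_l=0$ by (1).
- If $j\neq l$ and the earlier of the two cuts occurs in episode $t$, then that cut forces $u_j^\top\Phi_tv_l=0$.

So $u_j^\top\Phi_tv_l$ can be nonzero in only two cases: $j=l$ with $t(j)=t$, or $\min\{t(j),t(l)\}<t$.

Put $a_t=1-3^{-t}$. For $s>0$, define the $n\times n$ matrix
$$G(s)_{jl}=\sum_t s^{\,2a_t-a_{t(j)}-a_{t(l)}}\;u_j^\top\Phi_tv_l .$$
In the first case, the exponent is zero. In the second case, it exceeds $2(1-3^{-t})-(1-3^{1-t})-1=3^{-t}>0$. As $s\to0$, the matrix $G(s)$ therefore tends to the diagonal matrix with the nonzero entries $u_j^\top\Phi_{t(j)}v_j$. Hence $G(s)$ is invertible for some $s>0$.

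Let $\nu\in\Pi'$ be the mixture of the $\nu^t$ with weights proportional to $s^{2a_t}$. Up to positive scalings of rows and columns, $G(s)$ equals $(u_j^\top\Phi^\nu v_l)_{jl}$. The vectors $(\Phi^\nu)^\top u_j$ are thus linearly independent. Since each $u_j$ lies in $\operatorname{span}\Pi$, we get $n\le k$. ∎

### A.2 Volume Ratios

For a family $\mathcal M$, let
$$D_j(\nu)=\max\big\{|\det[M_b(\mu_a,\nu)]_{a,b\le j}|:\ \mu_a\in\Pi,\ M_b\in\mathcal M\big\},\qquad D_0(\nu)=1.$$
Laplace expansion gives $D_{k+1}(\nu)\le(k+1)D_k(\nu)$. Put $\omega_k(\nu)=D_{k+1}(\nu)/D_k(\nu)$, with $0/0=0$, and $\omega_k=\sup_\nu\omega_k(\nu)$. Then $\omega_k\le k+1$.

**Lemma A.1.**

*(a) If $\mathcal M$ has composite rank $k$ with error $\zeta$, then $\omega_k\le(k+1)^2\zeta$.*

*(b) Every family has composite rank $k$ with error $\omega_k$.*

*(c) Let $\mathcal M$ be convex and symmetric, and let $\omega_k(\nu)>0$. There is a $(k+1)$-dimensional space $S$ of linear functions on $\Pi$ such that each $g\in S$ with $\|g\|_\infty\le\omega_k(\nu)/(k+1)^2$ equals $M(\cdot,\nu)$ for some $M\in\mathcal M$.*

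*Proof.* Fix $\nu$. If $D_{k+1}(\nu)=0$, the functions $M(\cdot,\nu)$ span at most $k$ dimensions, and there is nothing to prove at $\nu$. Otherwise, let $G=[M_b(\mu_a,\nu)]$ attain $D_{k+1}(\nu)$. By the cofactor formula, the entries of $G^{-1}$ are at most $1/\omega_k(\nu)$ in absolute value. Hence
$$\omega_k(\nu)\|c\|_1\le(k+1)^2\|Gc\|_\infty\qquad\text{for all }c\in\mathbb R^{k+1}. \tag{6}$$

(a) The matrix $G$ is entrywise within $\zeta$ of a matrix of rank at most $k$. A nonzero $c$ in the kernel of that matrix satisfies $\|Gc\|_\infty\le\zeta\|c\|_1$. Now apply (6).

(b) Take instead a $k\times k$ matrix $G'=[M'_b(\mu'_a,\nu)]$ attaining $D_k(\nu)$. Put $z^\nu(\mu)=(M'_b(\mu,\nu))_b$ and $w=(G')^{-1}(M(\mu'_a,\nu))_a$. Border $G'$ with the row of $\mu$ and the column of $M$. The resulting determinant is $\det G'\cdot\big(M(\mu,\nu)-\langle z^\nu(\mu),w\rangle\big)$, and its absolute value is at most $D_{k+1}(\nu)$.

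(c) Let $S$ be spanned by the functions $M_b(\cdot,\nu)$. They are independent because $G$ is invertible. For $g=\sum_bc_bM_b(\cdot,\nu)$, we have $\|Gc\|_\infty\le\|g\|_\infty$. The assumed bound on $g$ and (6) give $\|c\|_1\le1$, so $\sum_bc_bM_b\in\mathcal M$. ∎

### A.3 Proof of Theorem 4.1

We prove the conclusion for every family, with error $4(k+1)^2\omega_k$. The theorem then follows from Lemma A.1(a).

Let $D_j=\max_\nu D_j(\nu)$, and let $j\le k$ be the largest index with $D_j>0$. If $j=0$, all payoffs vanish, so assume $j\ge1$. We have
$$D_{j+1}\le\omega_kD_j .$$
Indeed, the left side is zero if $j<k$, and the case $j=k$ follows from the definition of $\omega_k$.

Choose $\nu_0$, $\mu_1,\dots,\mu_j$ and $M_1,\dots,M_j$ attaining $D_j$. Define $f(\mu)$ and $\vartheta(M)$ as the unique coefficients for which
$$\tilde\mu=\mu-\sum_af_a(\mu)\mu_a,\qquad \tilde M=M-\sum_b\vartheta_b(M)M_b$$
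satisfy $M_b(\tilde\mu,\nu_0)=0$ for all $b$ and $\tilde M(\mu_a,\nu_0)=0$ for all $a$. These maps are linear. By Cramer's rule and maximality, all their coordinates lie in $[-1,1]$. The expression to be bounded is $|\tilde M(\tilde\mu,\nu)|$.

For $s\in[0,1]$, let $\nu_s=(1-s)\nu_0+s\nu$ and $Q(s)=\det[M_b(\mu_a,\nu_s)]$. Let $P(s)$ be the determinant of this matrix bordered with the row of $\mu$ and the column of $M$. These are polynomials of degree at most $j$ and $j+1$. Since $\nu_s\in\Pi'$, they are bounded on $[0,1]$ by $D_j$ and $\omega_kD_j$, respectively.

Markov's inequality states that a polynomial $p$ of degree at most $n$ satisfies $\max_{[0,1]}|p'|\le2n^2\max_{[0,1]}|p|$. Thus
$$|Q'(0)|\le2j^2D_j,\qquad |P'(0)|\le2(j+1)^2\omega_kD_j .$$

Row and column operations replace $(\mu,M)$ by $(\tilde\mu,\tilde M)$ without changing $P$. After these operations, every border entry except the corner vanishes at $s=0$. With $c(s)=\tilde M(\tilde\mu,\nu_s)$, we get
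$$P(s)=Q(s)c(s)+O(s^2)\qquad\text{as }s\to0.$$
Since $|Q(0)|=D_j$, comparing constant terms gives $|c(0)|\le\omega_k$. Comparing linear terms gives $|c'(0)|\le(2(j+1)^2+2j^2)\omega_k$. The function $c$ is affine, so
$$|\tilde M(\tilde\mu,\nu)|=|c(0)+c'(0)|\le4(k+1)^2\omega_k. \tag{7}$$
∎

## B Properties of the Least-Squares Estimator

We analyze steps 3–6 of Algorithm 1 for any set of $n$ experts. Assume that the following objects are determined before $\mu^t$ is drawn:

- the advice of each expert;
- features $z_t$ spanning at most $k$ dimensions, and a design satisfying (4);
- a function $g_t:\Pi\to[-1,1]$ that is uniformly within $\zeta$ of some $\langle z_t(\cdot),w_t\rangle$.

Assume also that $R_t\in[-1,1]$ has conditional mean $g_t(\mu^t)$. Set
$$L=\log(3n/\delta),\qquad \eta=\sqrt{L/(kT)},\qquad \gamma=2\eta k,\qquad \beta=\eta+\zeta/\sqrt k .$$

**Lemma B.1.** *With probability at least $1-\delta$, every expert $e$ satisfies*
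$$\sum_t\big(g_t(\mu_t^e)-g_t(\mu^t)\big)=\mathcal O\big(\sqrt{kTL}+\sqrt k\,\zeta T\big).$$

*Proof.* If $\eta k>1/4$ or $\zeta>1/2$, the claim holds for any play by the trivial bound $2T$. So assume $\gamma\le1/2$ and $\beta\le1$. We drop the index $t$, and let $\mathbb E$ be the conditional expectation over $(\mu^t,R_t)$.

By (4), $z(\mu)z(\mu)^\top\preceq(k/\gamma)\Sigma$. Hence $z(\mu)$ lies in the range of $\Sigma$, and $\eta b(\mu)\le1/2$. The Cauchy–Schwarz inequality then gives $\eta|\hat g(\mu)|\le1/2$. We also have
$$\mathbb E\hat g(\mu)^2\le b(\mu),\qquad \sum_eq(e)b(\mu^e)\le\frac{\operatorname{tr}(\Sigma^+\Sigma)}{1-\gamma}\le2k .$$
The estimator is unbiased for the linear part of $g$. Applying Cauchy–Schwarz to the remainder gives
$$|\mathbb E\hat g-g|\le\zeta(1+\sqrt b)\le2\zeta\sqrt k+\zeta b/\sqrt k .$$

Let $x=\eta(\hat g+\beta b)$. Then $|x|\le1$, and $\mathbb Ex^2\le2\eta^2b+2\eta^2\beta^2b^2\le3\eta\beta b$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
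$$\mathbb Ee^{x}\le1+\eta\big(g+2\zeta\sqrt k+5\beta b\big), \tag{8}$$
$$\mathbb Ee^{-x}\le\exp\big(-\eta\beta b-\eta\mathbb E\hat g+\eta^2b\big)\le\exp\big(-\eta g+2\eta\zeta\sqrt k\big). \tag{9}$$

Put $W_t=\frac1n\sum_e\exp\big(\sum_{s\le t}x_s(\mu_s^e)\big)$ and $\bar g_t=\sum_eq_t(e)g_t(\mu^e_t)$. By (8),
$$\mathbb E[W_t/W_{t-1}]\le\exp\big(\eta(\bar g_t+2\zeta\sqrt k+10\beta k)\big).$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta/3$, every $e$ satisfies
$$\sum_tx_t(\mu^e_t)\le\log(nW_T)\le\eta\sum_t\big(\bar g_t+2\zeta\sqrt k+10\beta k\big)+L .$$
In the same way, (9) and a union bound show that, with probability at least $1-\delta/3$, every $e$ satisfies
$$\sum_tx_t(\mu_t^e)\ge\eta\sum_t\big(g_t(\mu^e_t)-2\zeta\sqrt k\big)-L .$$
Together these give
$$\sum_t\big(g_t(\mu^e_t)-\bar g_t\big)\le2L/\eta+10\eta kT+14\sqrt k\,\zeta T .$$
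Finally, $\bar g_t-\mathbb Eg_t(\mu^t)\le2\gamma$. The Azuma–Hoeffding inequality replaces $\sum_t\mathbb Eg_t(\mu^t)$ by $\sum_tg_t(\mu^t)$ at a cost of $\mathcal O(\sqrt{TL})$, with failure probability $\delta/3$. ∎

## C Computation Issue: Proof of Theorem 3.4

We use the following result of Fokkema et al. (2024). Let $U$ be a convex body of dimension at most $k$, and let $\ell_1,\dots,\ell_T:U\to[0,1]$ be convex functions fixed in advance. Suppose that the learner observes $\ell_t(u_t)$ plus conditionally centered, bounded noise. Then a computationally efficient algorithm has regret at most $k^{3.5}\sqrt T\operatorname{polylog}(k,T,1/\delta)$ with probability at least $1-\delta$.

Divide $\Phi_t$ and the rewards by $H$. Make cuts by a deterministic rule, and restart everything below in each episode that has a cut. By Lemma 3.1, there are at most $k+1$ phases. They are deterministic, because the opponent is oblivious. It suffices to bound the regret of one phase by $\widetilde{\mathcal O}(k^5\sqrt T)$.

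Let $f$ be the orthogonal projection with kernel $N$, and let $U=f(\Pi)$, viewed in its affine hull. Its dimension is at most $k$, and membership in it is a linear program. Define
$$v_t(u)=\max\{\mu^\top\Phi_t\theta:\ \mu\in\Pi,\ f(\mu)=u\}\in[-1,1].$$
These functions are concave and fixed in advance. The outer learner picks $u_t\in U$, and the inner learner picks $\mu^t$ in $F_t=\Pi\cap f^{-1}(u_t)$. With $\Delta_t=v_t(u_t)-(\mu^t)^\top\Phi_t\theta$, the regret of the phase is at most
$$\max_u\sum_t\big(v_t(u)-v_t(u_t)\big)+\sum_t\Delta_t. \tag{10}$$

**The inner learner.** By (1), $\Phi_t^\top(\mu-\mu')$ lies in $W=(N')^\perp$ for all $\mu,\mu'\in F_t$. We have $\dim W\le k$, and we work in orthonormal coordinates of $W$. With sums over earlier episodes of the phase, let
$$\Lambda_t=\frac{I}{dH}+\sum_{s<t}\chi_s\chi_s^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s<t}\chi_sy_s,\qquad \beta_0=1+2\sqrt{k\log\frac{1+4dHT}{\delta}} .$$
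Let $\mu_t^-$ maximize $\mu^\top\Phi_t\hat\theta_t$ on $F_t$, and put $\chi(\mu)=\Phi_t^\top(\mu-\mu_t^-)$. Let $\mu_t^+$ maximize
$$\langle\chi(\mu),\hat\theta_t\rangle+\beta_0\sqrt k\,\|\Lambda_t^{-1/2}\chi(\mu)\|_\infty \tag{11}$$
on $F_t$. Finding both policies takes at most $2k+1$ linear programs. Draw a fair sign $\sigma_t$ and play $\mu^t=\mu_t^{\sigma_t}$. Record $\chi_t=\chi(\mu_t^+)$ and $y_t=2\sigma_tR_t$.

We have $\|\chi_t\|_2\le2$ and $|y_t|\le2$, and $y_t$ has conditional mean $\langle\chi_t,\theta\rangle$. Let $\theta_W$ be the projection of $\theta$ onto $W$. Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011) give, with probability at least $1-\delta$,
$$\|\hat\theta_t-\theta_W\|_{\Lambda_t}\le\beta_0\ \text{ for all }t,\qquad \sum_t\min\{1,\|\chi_t\|^2_{\Lambda_t^{-1}}\}\le2k\log(1+4dHT).$$

On this event, put $w_t=\beta_0\sqrt k\|\chi_t\|_{\Lambda_t^{-1}}$. The objective (11) is at least $\langle\chi(\mu),\theta\rangle$. Its maximum lies in $[0,w_t]$, since $\chi(\mu_t^-)=0$ and $\langle\chi_t,\hat\theta_t\rangle\le0$. So $\mu_t^-$ is $w_t$-optimal in $F_t$.

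Nonnegativity of the maximum also gives $\langle\chi_t,\hat\theta_t\rangle\ge-w_t$, and hence $\langle\chi_t,\theta\rangle\ge-2w_t$. So $\mu_t^+$ is $3w_t$-optimal in $F_t$. Therefore $\Delta_t\le\min\{2,3w_t\}$, and
$$\sum_t\Delta_t^2\le\Gamma:=18\beta_0^2k^2\log(1+4dHT)=\widetilde{\mathcal O}(k^3). \tag{12}$$

**The outer learner.** Put $s=1/(2\sqrt\Gamma)\le1/2$. After each episode, draw a sign $Y_t$ with mean $sR_t$. Give the observation $(1-Y_t)/2$ to the cited algorithm, run with confidence parameter $\delta^2$.

Under the true law $\mathbb P$, the mean of $Y_t$ given the past, $u_t$ and $\sigma_t$ is $s(v_t(u_t)-\Delta_t)$. Define a second law $\mathbb Q$ by changing this mean to $sv_t(u_t)$ and keeping all other conditional laws, including that of $R_t$ given $Y_t$.

Under $\mathbb Q$, the outer learner gets unbiased feedback on the convex losses $(1-sv_t)/2$. Pad these with zero losses to length $T$. Then, outside an event $\mathcal E$ with $\mathbb Q(\mathcal E)\le\delta^2$, the first term of (10) is at most
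$$(2/s)\cdot\widetilde{\mathcal O}(k^{3.5}\sqrt T)=\widetilde{\mathcal O}(k^5\sqrt T).$$

Let $Z_t$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ after episode $t$. Conditionally on the past, $u_t$ and $\sigma_t$,
$$\mathbb E_{\mathbb P}[Z_t/Z_{t-1}]=1+\frac{s^2\Delta_t^2}{1-s^2v_t(u_t)^2}\le\exp\Big(\frac{\Delta_t^2}{3\Gamma}\Big).$$
By Markov's inequality and (12), the final ratio is at most $e^{1/3}/\delta\le2/\delta$, except on an event of $\mathbb P$-probability at most $2\delta$. Hence
$$\mathbb P(\mathcal E)\le2\delta+(2/\delta)\,\mathbb Q(\mathcal E)\le4\delta.$$
When (12) holds, the second term of (10) is at most $\sqrt{\Gamma T}$. Summing over the phases and replacing $\delta$ by $\delta/(5k+5)$ completes the proof. ∎

## D Proof of the Regret Guarantee of `CREW`

**Lemma D.1.** *For every $x\in\mathbb B$ and every sequence of at most $k$ cuts, there are digits $\alpha_j\in\mathcal G$ such that the points $c_j$ produced by (2) satisfy $x-c_j\in N_j+j\xi\mathbb B$ for all $j$. The same holds for $N'$ and $\mathbb B'$.*

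*Proof.* The claim is clear for $j=0$. Suppose that $x-c_{j-1}=y+r$, with $y\in N_{j-1}$ and $r\in(j-1)\xi\mathbb B$. Since $c_{j-1}\in2\mathbb B$ and $k\xi\le1$, we have $y\in4\mathbb B$. By the choice of $w_j$, the number $\alpha=\ell_j(y)/\ell_j(w_j)$ lies in $[-4,4]$. Also $y-\alpha w_j\in N_j$.

Choose $\alpha_j\in\mathcal G$ within $\xi$ of $\alpha$, and put $r'=r+(\alpha-\alpha_j)w_j\in j\xi\mathbb B$. Then $x-r'$ lies in both $c_{j-1}+\alpha_jw_j+N_j$ and $2\mathbb B$. So the set in (2) is nonempty, and each of its points $c_j$ satisfies $x-c_j\in N_j+r'$. ∎

*Proof of Theorem 3.2.* Fix a run of the algorithm and a comparator $\mu^\dagger$. By Lemmas 3.1 and D.1, some expert $e$ satisfies, in every episode,
$$\mu^\dagger\in\hat\mu_e+N+T^{-1}\mathbb B,\qquad \theta\in\hat\theta_e+N'+T^{-1}\mathbb B' .$$
In particular, $\mu^\dagger$ is feasible in (3), so $(\mu^\dagger-\mu^e_t)^\top\Phi_t\hat\theta_e\le0$.

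Write $\mu^\dagger-\mu_t^e=u+r$ and $\theta-\hat\theta_e=v+r'$, where $u\in N$, $v\in N'$, $r\in2T^{-1}\mathbb B$ and $r'\in T^{-1}\mathbb B'$. Then $u+r\in2\mathbb B$ and $v\in4\mathbb B'$. By (1),
$$(\mu^\dagger-\mu_t^e)^\top\Phi_t\theta\le(u+r)^\top\Phi_t(v+r')=(u+r)^\top\Phi_tr'+r^\top\Phi_tv\le\frac{10H}T .$$
So this expert loses at most $10H$ to $\mu^\dagger$ in total.

Apply Lemma B.1 with $g_t=V^{\cdot,\nu^t}/H$, $\zeta=0$ and $n\le(9kT)^{2k}$. It holds for all experts simultaneously, so $e$ may depend on the run. Since $L=\mathcal O(k\log(kT/\delta))$, the theorem follows. ∎

## E Proofs for General Families

We prove Theorems 4.2 and 4.3 for all families, with $k^2\omega_k$ in place of $k^4\zeta$. With several players, $\omega_k$ denotes the largest of their values. The stated bounds then follow from Lemma A.1(a).

### E.1 Proof of Theorem 4.2

Fix $M$ and $\mu^\dagger$. Take the expert $(\hat f,\hat\vartheta)$ nearest to $(f(\mu^\dagger),\vartheta(M))$, and let $\mu$ be its advice at an arbitrary $\nu$. Omitting the argument $\nu$, we have
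$$M(\mu^\dagger-\mu)=\sum_b\hat\vartheta_bM_b(\mu^\dagger-\mu)+\sum_b(\vartheta_b(M)-\hat\vartheta_b)M_b(\mu^\dagger-\mu)+\tilde M(\mu^\dagger-\mu).$$
The first term is at most $0$ by (5). The second is at most $2k\xi$. The third equals
$$\tilde M(\tilde\mu^\dagger)-\tilde M(\tilde\mu)+\sum_a\big(f_a(\mu^\dagger)-f_a(\mu)\big)\tilde M(\mu_a).$$
By (7) and $|\tilde M(\mu_a)|\le k+1$, it is at most $8(k+1)^2\omega_k+2k(k+1)\xi$. Therefore
$$M(\mu^\dagger,\nu)-M(\mu,\nu)\le8(k+1)^2\omega_k+1/T\qquad\text{for every }\nu. \tag{13}$$

There are at most $(6k^2T)^{2k}$ experts. Apply Lemma B.1 with the features of Lemma A.1(b), whose error is $\omega_k$. Together with (13), it gives
$$\mathfrak R^T=\mathcal O\big(k\sqrt{T\log(kT/\delta)}+k^2\omega_kT\big).$$
∎

### E.2 Proof of Theorem 4.3

On $\Pi_{-i}$, define the continuous pseudometric
$$\operatorname{dist}_i(\nu,\nu')=\max_{M\in\mathcal M^{(i)},\,\mu\in\Pi_i}|M(\mu,\nu)-M(\mu,\nu')| .$$
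Take a finite $1/T$-net. Round $\nu$ to a net point $\nu'$ with probability $\tau_i(\nu'\mid\nu)$ proportional to $\max\{0,\,2/T-\operatorname{dist}_i(\nu,\nu')\}$. These probabilities are continuous in $\nu$.

Each player runs the algorithm of Theorem 4.2, with error parameter $\omega_k+2/T$. At the start of episode $t$, let $\bar\mu_i(\nu')$ be the mean realization plan that player $i$ would use if shown the preview $\nu'$. Write $\sigma_{-i}=\bigotimes_{l\ne i}\sigma_l$. The map
$$\sigma\mapsto\Big(\sum_{\nu'}\tau_i(\nu'\mid\sigma_{-i})\,\bar\mu_i(\nu')\Big)_{i\le m}$$
is continuous from $\prod_i\Pi_i$ to itself. By Brouwer's theorem, it has a fixed point $\sigma^t$.

Independently of the others, each player $i$ draws a preview from $\tau_i(\cdot\mid\sigma^t_{-i})$ and then draws her policy $\mu_i^t$. By the fixed-point property, $\mu_i^t$ has conditional mean $\sigma_i^t$. By independence and multilinearity, her mean payoff given the past and her own draws is $g_t(\mu_i^t)$, where $g_t=M^{(i)}(\cdot,\sigma^t_{-i})$.

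Her preview is within $2/T$ of $\sigma_{-i}^t$. Her features therefore approximate $g_t$ within $\omega_k+2/T$, and (13) holds for $g_t$ with an extra $4/T$. Lemma B.1 now bounds $\max_{\mu^\dagger}\sum_t\big(g_t(\mu^\dagger)-g_t(\mu_i^t)\big)$. One more use of the Azuma–Hoeffding inequality replaces $\mu_i^t$ by $\sigma_i^t$.

After a union bound over the players, we have with probability at least $1-\delta$, for all $i$,
$$\max_{\mu^\dagger}\frac1T\sum_t\Big(M^{(i)}(\mu^\dagger,\sigma^t_{-i})-M^{(i)}(\sigma^t_i,\sigma^t_{-i})\Big)=\mathcal O\big(k\sqrt{\log(mkT/\delta)/T}+k^2\omega_k\big).$$
The uniform distribution on $\sigma^1,\dots,\sigma^T$ is the required CCE. In a two-player zero-sum game, adding the two inequalities bounds the duality gap of the average policies by $2\varepsilon$. ∎

## F Proofs of the Lower Bounds

**Lemma F.1.** *For every convex symmetric family and all $k,T\ge1$,*
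$$\frac{\kappa_T}{\sqrt T}\ge\frac14\min\Big\{\frac{\omega_k}{(k+1)^2},\ \frac14\sqrt{\frac kT}\Big\}.$$

*Proof.* Fix $\nu$ with $\omega_k(\nu)>0$, and fix a learner. Let $S$ be the space from Lemma A.1(c). Pick any $\mu_0\in\Pi$ and let $S_0=\{g\in S:g(\mu_0)=0\}$, so that $\dim S_0\ge k$.

Let $\mathbb P_0$ be the law of the run when all outcomes are fair signs. Let $\pi$ be the law under $\mathbb P_0$ of the policy played in a uniformly random episode.

We claim that some $g\in S_0$ has $\|g\|_\infty=1$ and $\mathbb E_\pi g^2\le1/k$. If the form $\mathbb E_\pi g^2$ is degenerate on $S_0$, take $g$ in its kernel. Otherwise, take an orthonormal basis $(e_i)$ of $S_0$ for this form. The function $h=\sum_ie_i^2$ has mean at least $k$, so its maximizer $\mu^*$ satisfies $h(\mu^*)\ge k$. Then $g=\sum_ie_i(\mu^*)e_i/h(\mu^*)$ has both properties.

Put $\epsilon=\min\{\omega_k(\nu)/(k+1)^2,\ \frac14\sqrt{k/T}\}$, which is at most $1/2$. By Lemma A.1(c), both $\pm\epsilon g$ are payoff functions of the family against $\nu$. Let $\mathbb P_\pm$ be the corresponding laws. The chain rule gives
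$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=-\frac T2\,\mathbb E_\pi\log(1-\epsilon^2g^2)\le\frac{T\epsilon^2}k\le\frac1{16}.$$
By Pinsker's inequality, both laws are within $1/4$ of $\mathbb P_0$ in total variation.

For any output, the suboptimalities under $\epsilon g$ and $-\epsilon g$ are nonnegative and sum to $\Delta=\epsilon(\max g-\min g)\ge\epsilon$. Their expectations under $\mathbb P_+$ and $\mathbb P_-$, respectively, therefore sum to at least $\Delta/2$. One of them is at least $\epsilon/4$. Taking the supremum over $\nu$ proves the lemma. ∎

*Proof of Theorem 4.5.* For part 1, run a regret minimizer against a fixed $\nu$ and output its average policy. The expected suboptimality of this policy is the expected regret divided by $T$.

For parts 2 and 3, take $k=\lfloor256\kappa^2\rfloor+1$. Then $\sqrt k/16>\kappa$, so Lemma F.1 forces
$$\omega_k\le4(k+1)^2\kappa/\sqrt T .$$
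Thus $k^2\omega_kT=\mathcal O((1+\kappa)^9\sqrt T)$. Suboptimality never exceeds $2$, so we may assume $\kappa\le2\sqrt T$, and then $k=\mathcal O(T)$. Substituting into the bounds of Appendix E proves both parts. ∎

*Proof of Proposition 4.6.* We embed the classical gap between statistical and online learning of thresholds (Littlestone, 1988). At step 1, the players simultaneously choose $a\in\{0,\dots,2^T-1\}$ and $b\in\{1,\dots,2^T-1\}$. Let $s(a,b)=1$ if $a\ge b$, and $s(a,b)=-1$ otherwise. The feature is $s(a,b)$ times the $b$-th basis vector. The reward is a sign with mean $s(a,b)\theta(b)$, where $\theta$ ranges over $[-1,1]^{2^T-1}$. At step 2, the learner sees $b$, and the features and rewards are zero.

Part 1 is immediate.

For part 2, multiply the reward by $s(a,b)$. Each episode then gives an independent sample $b\sim\nu$ with a label of mean $\theta(b)$. Thresholds have VC dimension one, so empirical risk minimization has expected suboptimality $\mathcal O(1/\sqrt T)$.

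For part 3, draw $a^*$ uniformly and set $\theta=s(a^*,\cdot)$. Let the opponent play the successive queries of a binary search for $a^*$. Given the past and the current preview, $\theta(b^t)$ is a fair sign. So the learner's expected payoff is zero in each of the $T$ episodes, while $a^*$ earns $1$ in each. The expected regret, averaged over $a^*$, is $T$. It is therefore at least $T$ for some $a^*$. ∎
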